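# Federated Minimax Optimization with PL Clients: Local Training Can Remove the Condition Number for Two Clients but Not for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fairness constraint turns federated learning (FL) into a minimax problem with a scalar multiplier. Dunda and Song derived a $T^{-2/3}$ rate in the number of rounds $T$, up to a residual caused by heterogeneity, for $L$-smooth, $\mu$-Polyak–Łojasiewicz (PL) clients with $(\beta,\kappa)$-dissimilar gradients. This paper determines the best worst-case rate of approach to that residual. We assume equally weighted clients, exact oracles, a bounded multiplier, initial gradients of order $\kappa$, and large $K=L/\mu$. Clients may perform any amount of local computation that does not depend on the dimension. With three or more clients, the optimal rate is $\frac{\kappa^2}{\mu}e^{-\Theta(T/(\beta^2K))}$ up to constants, even for $\beta=1$. With two clients and $\beta^2\le2$, it is $\frac{(\beta^2-1)\kappa^2}{\mu T^2}e^{-\Theta(T/K)}$, so the number of rounds is bounded independently of $K$. With two clients and any fixed $\beta^2>2$, $\Omega(K)$ rounds are needed again. The lower bounds hold for all randomized protocols.

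## I. Introduction

FL [1] trades communication for local training. When a group fairness constraint is imposed, the clients must also agree on a Lagrange multiplier. The FFALM algorithm of Dunda and Song [2] does this by training an augmented Lagrangian locally and averaging both the models and the multipliers.

The analysis in [2] assumes the PL condition for each client but not for their average, and links the clients through bounded gradient dissimilarity. Its Theorem 1 states an $O(T^{-2/3})$ rate. However, its Lemma 2 forces a nonzero primal gradient only while the optimality gap exceeds $\kappa^2/(2\mu)-\Gamma$, where $\Gamma$ measures heterogeneity, and the last inequality of its proof keeps a constant term. The rate therefore describes the approach to a residual.

These assumptions let every client solve its own problem globally without communicating. One may hope that enough local training makes the number of rounds independent of the condition number $K$. We show that this depends sharply on the number of clients and on $\beta$.

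### A. Contributions

We study equally weighted clients with exact oracles and a multiplier in a compact interval. The number of local queries is arbitrary but independent of the dimension. Gradients are assumed bounded only at the initial model. Our bounds match when this bound is of order $\kappa$ and $K$ is large.

- **Three or more clients.** For every $\beta\ge1$, every randomized protocol stays $\frac{\kappa^2}{\mu}e^{-O(1+T/(\beta^2K))}$ above the residual on some instance. One gradient step per round, run for many multipliers in parallel, matches this.
- **Two clients with $\beta^2\le2$.** A relay protocol comes within $O((\beta^2-1)\kappa^2/(\mu T^2))$ of the residual, whatever $K$ is. For $\beta=1$, three rounds reach any positive accuracy. We prove a matching lower bound, including the factor $\beta^2-1$ and the change to linear convergence near $T=K$.
- **A sharp threshold.** For two clients and each fixed $\beta^2>2$, the optimal rate is again $\frac{\kappa^2}{\mu}e^{-\Theta(T/K)}$, with constants depending on $\beta$.

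The upper bounds serve to identify the limits of communication. Their local work and message sizes may be exponential in the problem parameters.

## II. Related Work

### A. Complexity in centralized learning

Gradient descent needs $O(K\log(1/\epsilon))$ steps on PL functions [3]. Yue, Fang and Lin [4] showed that this is optimal for deterministic methods. Masiha, Kiyavash and Thiran [5] determined the variance term in the stochastic case, and noted that [4] does not give the logarithmic term for randomized methods. Minimax problems with two-sided PL conditions were analyzed in [6].

Our construction borrows chain functions and random rotations from Carmon et al. [7], geometrically decreasing scales from [4], and smooth gates from Arjevani et al. [8].

### B. Complexity in FL

Arjevani and Shamir [9] proved round lower bounds by assigning alternate links of a chain to different machines. Woodworth et al. [10] treated randomized parallel methods. Bai, Liu and Luo [11] obtained $\Omega(K\log(1/\epsilon))$ rounds for span-based methods when the average is PL. They require neither PL clients nor bounded dissimilarity. These two requirements are the main difficulty here, and Theorem 1 shows that they can make such a lower bound false.

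The closest work under gradient heterogeneity is FedChain [12]. It attains a PL rate with exponent $T/K$. Its lower bound has exponent $T/\sqrt K$, restricts the algorithm class, and controls heterogeneity only on a bounded region. For convex clients, Patel et al. [13] obtained a Local SGD rate whose dependence on smoothness vanishes with many local steps. Their lower bounds are specific to Local SGD.

Passing a model between clients is known as sequential FL [14], and our overshooting targets resemble over-relaxation [15]. For two clients and $\beta^2=2$, bounded dissimilarity is the gradient confusion condition of [16].

## III. Preliminaries

### A. Notations

The norm is Euclidean, and $x_+=\max(x,0)$. For quantities $v_1,\dots,v_N$ indexed by clients, $\bar v$ is their mean and $\operatorname{Var}(v_i)=\frac1N\sum_i\|v_i-\bar v\|^2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

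### B. Performance Metric

Client $i$ holds a risk $F_i:\mathbb R^d\times\Lambda\to\mathbb R$, where $\Lambda$ is a known compact interval and $N\ge2$. Put
$$F=\frac1N\sum_iF_i,\qquad R(w)=\max_\lambda F(w,\lambda),\qquad R^*=\inf R,$$
$$F_i^*=\inf_w\max_\lambda F_i(w,\lambda),\qquad \Gamma=R^*-\frac1N\sum_iF_i^*.$$
We measure the *excess* over the residual of [2],
$$\mathcal E(w)=R(w)-R^*-\Big(\frac{\kappa^2}{2\mu}-\Gamma\Big)=R(w)-V,\qquad V=\frac1N\sum_iF_i^*+\frac{\kappa^2}{2\mu}.$$

### C. Minimax FL Framework

A *$T$-round protocol* has a query budget $Q$, which may depend on everything except the dimension and the instance. In each round, every client makes at most $Q$ adaptive queries for the value and gradient of its own risk, at arbitrary points. All information is then shared. After round $T$, the server outputs $\hat w$. Randomization is allowed.

## IV. Relay Training and Optimal Rates

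We first describe the two-client protocol. We then state the assumptions and the matching bounds.

### A. The Relay Protocol

**1) Problem formulation.** Write $K=L/\mu\ge1$ and $b=\beta^2-1$. In this subsection and the appendices, we normalize $\mu=\kappa=1$ by passing to $\frac{\mu}{\kappa^2}F_i(\frac\kappa\mu w,\frac\kappa\mu\lambda)$. Let $d_i(\lambda)=\inf_wF_i(w,\lambda)$. For each fixed $\lambda$, we try to bring both gaps $F_i(w,\lambda)-d_i(\lambda)$ down to $1/2$.

**2) Local training phase.** Fix $\delta\in(0,1/6]$. A fixed number of gradient steps from $0$ gives client $i$ a value $\hat d_i(\lambda)\in[d_i(\lambda),d_i(\lambda)+\delta]$. Given a target $r\ge0$, the client repeats
$$w\leftarrow w-\frac1K\min\Big\{\delta,\ \big(F_i(w,\lambda)-\hat d_i(\lambda)-r^2/2\big)_+\Big\}\nabla_wF_i(w,\lambda)\tag{1}$$
a fixed number of times, specified in Lemma 3. It then hands the model to the other client. The targets $r=1-\tau_t$ overshoot the desired value $r=1$ by a decreasing amount.

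**3) Aggregation phase.** This is done in parallel for a grid of multipliers, producing models $w(\lambda)$. The server selects the grid point that minimizes
$$\operatorname{gap}(\lambda)=\max_{\lambda'\in\Lambda}(\lambda'-\lambda)\,\partial_\lambda F(w(\lambda),\lambda).\tag{2}$$

**Algorithm 1: Relay** (for $N=2$, $b\le1$, $T\ge3$)

1. Set $n=\lceil T/2\rceil$. Let $\tau_1=1$ if $b\le1/2$, and $\tau_1=1/2$ otherwise. Let $\tau_t=8/(t+14)$ for $2\le t<n$, and $\tau_n=0$.
2. Choose a grid in $\Lambda$ containing both endpoints. Initialize $w(\lambda)=0$ on it.
3. In rounds $t=1,\dots,n$, client $i\equiv t\pmod 2$ trains every $w(\lambda)$ by (1) with target $1-\tau_t$.
4. In rounds $n+1,\dots,T-1$, set $w(\lambda)\leftarrow w(\lambda)-\nabla_wF(w(\lambda),\lambda)/K$.
5. In round $T$, evaluate (2) and output the model with the smallest gap.

### B. Theoretical Guarantees

**Definition 1.** A function is *$L$-smooth* if its gradient is $L$-Lipschitz. A function $g$ is *$\mu$-PL* if $\|\nabla g\|^2\ge2\mu(g-\inf g)$ everywhere.

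**Assumption 1 (Local Risks).** Each $F_i$ is $L$-smooth, each $F_i(\cdot,\lambda)$ is $\mu$-PL, and each $F_i(w,\cdot)$ is concave.

**Assumption 2 (Bounded Dissimilarity).** For some $\beta\ge1$ and $\kappa>0$,
$$\frac1N\sum_i\|\nabla_wF_i\|^2\le\beta^2\|\nabla_wF\|^2+\kappa^2$$
everywhere. Equivalently, $\operatorname{Var}(\nabla_wF_i)\le\kappa^2+b\|\nabla_wF\|^2$.

**Assumption 3 (Initial Gradient).** For some $G\ge2\kappa$, we have $\|\nabla_wF_i(0,\lambda)\|\le G$ for all $i$ and $\lambda$.

These differ from the assumptions on the risks in [2] in two ways. First, concavity replaces strong concavity, which admits Lagrangians that are affine in $\lambda$. Second, the gradient is bounded only at $0$. A bound on all of $\mathbb R^d$ would make $F_i(\cdot,\lambda)$ constant: PL would bound its gap by $G^2/(2\mu)$, while any positive gap grows exponentially along gradient ascent.

Define
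$$\operatorname{Err}(T)=\inf_{T\text{-round protocols}}\ \sup_{\text{instances}}\ \mathbb E\,[\mathcal E(\hat w)_+],$$
where the supremum covers all dimensions and all instances satisfying Assumptions 1–3.

**Theorem 1 (Upper bounds).**

(a) For all $N\ge2$, $\beta\ge1$ and $T\ge1$,
$$\operatorname{Err}(T)\le\frac{G^2}{2\mu}\exp\Big(-\frac{T-1}{\beta^2K}\Big).$$

(b) For $N=2$, $\beta^2\le2$ and $T\ge3$,
$$\operatorname{Err}(T)\le\frac{2048\,(\beta^2-1)\,G\kappa}{\mu T^2}\exp\Big(-\frac{T-3}{4K}\Big).$$

*Proof.* See Appendix A.

**Theorem 2 (Lower bounds).** There are absolute constants $c,C,K_0>0$ such that the following hold for $K\ge K_0$ and $T\ge1$.

(a) For $N\ge3$ and $\beta\ge1$,
$$\operatorname{Err}(T)\ge\frac{c\kappa^2}{\mu}\exp\Big(-\frac{CT}{\beta^2K}\Big).$$

(b) For $N=2$ and $\beta^2\le2$,
$$\operatorname{Err}(T)\ge\frac{c(\beta^2-1)\kappa^2}{\mu T^2}\exp\Big(-\frac{CT}{K}\Big).$$

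(c) For $N=2$ and $(\beta^2-2)K\ge K_0$,
$$\operatorname{Err}(T)\ge\frac{c\min(1,\beta^2-2)\,\kappa^2}{\mu}\exp\Big(-\frac{CT}{(\beta^2-2)K}\Big).$$

The bounds remain true if each $F_i(w,\cdot)$ must be $\rho$-strongly concave, for any $\rho\le L$.

*Proof.* See Appendix B.

Theorem 1(a) implies $R^*\le V$, so Theorem 2 also bounds the ordinary gap $R(\hat w)-R^*$ from below. Exact gradients have bounded variance, so it applies to the stochastic model as well. Taking $T=\lceil\beta^2K\rceil$ shows that, for $N\ge3$, any guarantee $\mathbb E[\mathcal E_+]\le AT^{-2/3}$ on this class needs $A\ge c(\beta^2K)^{2/3}\kappa^2/\mu$.

The difference between two and three clients is geometric. With two clients and $b\le1$, the harm that one client's training does to the other is bounded by a function of its own gap. The relay exploits this exchange rate. Three clients can instead form a valley of width about $1/K$ whose sides have constant slope. Their gradients partly align on the sides, which frees enough of the dissimilarity budget to hide a long path along the valley.

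## V. Conclusion

We determined the optimal approach to the heterogeneity residual for equally weighted PL clients with exact oracles and initial gradients of order $\kappa$. Local training removes the condition number from the worst-case number of rounds exactly when there are two clients and $\beta^2\le2$. We leave open the case of unequal weights, the precise dependence on $\beta$ just above the threshold, and whether polynomial local work suffices for the relay rate.

## Appendix A: Proof of Theorem 1

We prove four lemmas first. For fixed $\lambda$, let $f_i=F_i(\cdot,\lambda)-d_i(\lambda)$ and $f=\frac1N\sum_if_i$. Call $\sqrt{2f_i}$ the *radius* of client $i$. It is at most $\|\nabla f_i\|$, and hence at most $G$ at $w=0$. Since $d_i(\lambda)\le F_i^*$,
$$F(w,\lambda)-V\le f(w)-\tfrac12.\tag{3}$$

**Lemma 1.** Suppose $\lambda\mapsto w(\lambda)$ is $H$-Lipschitz and $F(w(\lambda),\lambda)\le V+\epsilon$ on $\Lambda$. On a grid of mesh $\Delta$ containing both endpoints, the model selected by (2) satisfies $\mathcal E\le\epsilon+|\Lambda|K(H+1)\Delta$.

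*Proof.* Concavity gives $R(w(\lambda))\le F(w(\lambda),\lambda)+\operatorname{gap}(\lambda)$. The function $\lambda\mapsto\partial_\lambda F(w(\lambda),\lambda)$ is $K(H+1)$-Lipschitz. If it is nonpositive at the left endpoint or nonnegative at the right endpoint, the gap vanishes there. Otherwise it has a zero, and the nearest grid point gives the bound. ∎

For the next three lemmas, let $N=2$ and $b\le1$. Define the decreasing function
$$h(s)=1-\frac{s-1}{1+b(s-1)},\qquad s>0.$$

**Lemma 2.** If $s=\|\nabla f_i\|>0$ and $j\ne i$, then $-\langle\nabla f_j,\nabla f_i\rangle\le s\,h(s)$.

*Proof.* Assumption 2 reads
$$\|\nabla f_1-\nabla f_2\|^2\le4+b\|\nabla f_1+\nabla f_2\|^2.\tag{4}$$
Let $t=-\langle\nabla f_j,\nabla f_i\rangle/s$. Since $b\le1$, we may discard the component orthogonal to $\nabla f_i$, obtaining $(s+t)^2\le4+b(s-t)^2$. Therefore
$$st\le1-\tfrac14(1-b)(s-t)^2\le1-(1-b)(s-1)(1-t),$$
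which rearranges to $t\le h(s)$. ∎

**Lemma 3.** Let client $i$ start with radius at most $r_0$ and take at least $\frac K\delta\log(1+r_0^2/\delta)$ steps of (1). It ends with $f_i\le r^2/2+2\delta$. If $\frac12\le r\le r_0$, the other gap increases by at most
$$\int_r^{r_0}h(s)_+\,ds+C\delta(1+r_0^2).$$

*Proof.* A step of size $\eta\le\delta/K$ at gradient norm $s$ lowers $f_i$ by an amount between $(1-\delta/2)\eta s^2$ and $(1+\delta/2)\eta s^2$. While $f_i>r^2/2+2\delta$, the step size is $\delta/K$, so $f_i$ contracts by the factor $1-\delta/K$. This proves the first claim.

By Lemma 2, the same step raises $f_j$ by at most $\eta s^2(h(s)_+/s+\delta/2)$. The function $h(s)_+/s$ is nonincreasing, and $s\ge\sqrt{2f_i}$. Hence the increase is at most
$$(1+\delta)\int_{f_i^{\rm new}}^{f_i^{\rm old}}\Big(\frac{h(\sqrt{2v})_+}{\sqrt{2v}}+\frac\delta2\Big)dv.$$
A nonzero step starts above $r^2/2$. Since $s^2\le2Kf_i$, it ends above $(1-3\delta)r^2/2$. Sum over the steps and substitute $s=\sqrt{2v}$, noting that $h\le3$ on the resulting range. ∎

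For fixed $K,G,T$, these errors vanish with $\delta$ uniformly over instances. Each bound below depends continuously on the preceding ones. Since $\operatorname{Err}$ is an infimum over protocols, we state the remaining bounds in the limit $\delta\to0$.

Say that the model is in *state* $(\tau,e)$ if the client that trained last has radius at most $1-\tau$ and the other has radius at most $1+\tau+e$.

**Lemma 4.** Let $e\ge0$, $\tau\le1$ and $0\le\tau'\le\min(\tau,\frac12)$. From state $(\tau,e)$, training the other client with target $1-\tau'$ gives state $(\tau',e')$, where
$$e'=(1-\tau/2)e+b\tau^3.$$
More precisely, the idle client ends with squared radius at most $(1+\tau')^2+2e'$.

*Proof.* We have $h(1+x)=1-x+bx^2/(1+bx)$, and $h\ge0$ on $(0,2]$. By Lemma 3, the squared radius is at most
$$(1-\tau)^2+2\int_{-\tau'}^{\tau}h(1+x)\,dx+2e\,h(1+\tau)=(1+\tau')^2+2b\int_{-\tau'}^\tau\frac{x^2\,dx}{1+bx}+2e\,h(1+\tau).$$
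The last integral is at most $\tau^3/3+2\tau'^3/3\le\tau^3$, and $h(1+\tau)\le1-\tau/2$. ∎

We now prove Theorem 1.

*Part (a).* Assumptions 1 and 2 give $\beta^2\|\nabla f\|^2\ge2f-1$. A gradient step of size $1/K$ therefore satisfies
$$f^{\rm new}-\tfrac12\le\Big(1-\frac1{\beta^2K}\Big)\big(f^{\rm old}-\tfrac12\big).\tag{5}$$
Take $T-1$ such steps for every multiplier, starting from $f(0)\le G^2/2$.

*Part (b).* Suppose $b\le1/2$. Round 1 ends with $\nabla f_1=0$, so (4) gives $\|\nabla f_2\|\le2/\sqrt{1-b}\le2+2b$. Suppose instead $b>1/2$. Since $h\le2$ on $[\frac12,\infty)$, Lemma 3 bounds the second squared radius by $G^2+4G\le(G+2)^2$. In both cases, the model is in state $(\tau_1,3bG)$.

By Lemma 4, $e_2\le4bG$. Put $A=1024bG$ and $m=t+14$. Since
$$\Big(1-\frac4m\Big)\frac A{m^2}+\frac{512b}{m^3}\le\Big(1-\frac2m\Big)\frac A{m^2}\le\frac A{(m+1)^2},$$
induction gives $e_t\le A/(t+14)^2$ for $2\le t\le n$. After round $n$, the squared radii are at most $1$ and $1+2e_n$. Thus $f-\frac12\le e_n/2\le2048bG/T^2$. At least $(T-3)/2$ steps satisfying (5) follow, with $\beta^2\le2$.

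*Selecting the multiplier.* In both parts, the updates define $w(\lambda)$ for every $\lambda\in\Lambda$. Since $\|\nabla_wF_i\|\le G+K\|w\|$, all iterates lie in a ball whose radius does not depend on the instance or the dimension. On this ball, every update is Lipschitz in $(w,\lambda)$ with a constant that is likewise uniform. For (1), this follows by writing $F_i(w,\lambda)-\hat d_i(\lambda)$ as a line integral of $\nabla_wF_i(\cdot,\lambda)$ from the point that defines $\hat d_i(\lambda)$. Thus $w(\lambda)$ has a uniform Lipschitz constant. Inequality (3) and Lemma 1, with $\Delta\to0$, finish the proof. ∎

## Appendix B: Proof of Theorem 2

Auxiliary symbols are local to this appendix. We build a valley in a variable $y\in\mathbb R^{N-1}$ and a chain in a variable $\xi\in\mathbb R^n$. We then combine them and hide the chain directions. Theorem 2(b) is trivial for $b=0$, so we assume $b>0$ when $N=2$.

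Let $b'=\min(b,1)$. Let $u_1,\dots,u_N\in\mathbb R^{N-1}$ be the unit vertices of a regular simplex. They satisfy
$$\sum_iu_i=0,\qquad\langle u_i,u_j\rangle=-\frac1{N-1}\ \ (i\ne j),\qquad\frac1N\sum_i\langle u_i,y\rangle^2=\frac{\|y\|^2}{N-1}.$$
Fix a smooth odd function $\Theta$ with $0\le\Theta'\le1$, $\Theta'=1$ on $[-1,1]$, and $\Theta'=0$ outside $[-2,2]$. The constant $\ell_0$ is absolute and sufficiently large.

**Lemma 5 (Valley).** If $N\ge3$, let $\ell\ge\ell_0$ and let $\nu$ be a suitable small absolute constant. If $N=2$, let $\ell\ge1$ and $\nu=b'/(8\ell^2)$. Put $m(y)=\min(\ell^2\|y\|^2,1)$. There are $C\ell$-smooth functions $\phi_i$ with minimum $0$ such that $\phi_i(0)=\frac12$, $\nabla\phi_i(0)=u_i$, $\|\nabla\phi_i-y\|\le C$, and
$$\|\nabla\phi_i\|^2\ge2\phi_i+c\nu m\,\mathbf 1_{\|y\|\le1/2},\tag{6}$$
$$\operatorname{Var}(\nabla\phi_i)\le1+\tfrac{b'}2\|\nabla\bar\phi\|^2-\nu m,\tag{7}$$
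$$\bar\phi\ge\tfrac12(1+\|y\|^2),\qquad\phi_i\ge c\ \text{ when }\|y\|\le\tfrac12.\tag{8}$$

*Proof.* Define $Y$ by $Y(0)=0$ and $Y'(s)=1+\nu\min\{\ell^2s^2,1,(2-|s|)_+\}$.

For $N=2$, take $\phi_i=\frac12(1+Y(u_iy))^2$. Its PL slack is $(1+Y)^2(Y'^2-1)$, which gives (6). Also $\bar\phi=\frac12(1+Y(y)^2)$, which gives (8) and $\|\nabla\bar\phi\|^2\ge m/\ell^2$. Finally, $\operatorname{Var}(\nabla\phi_i)=Y'^2\le1+3\nu m$, which gives (7).

Now let $N\ge3$. Suppressing the client index, put
$$s=\langle u_i,y\rangle,\qquad z=y-su_i,\qquad\varrho=\sqrt{\|z\|^2+\ell^{-2}},\qquad a=z/\varrho=\nabla\varrho.$$
Choose a large absolute constant $H$, then a small absolute constant $\varepsilon$, and set $\nu=\varepsilon^3$. Define
$$B=\tfrac{19}{40}\|a\|^2H\varrho\,\Theta\Big(\frac s{H\varrho}\Big),\qquad\phi_i=\tfrac12(1+Y(s))^2+\tfrac12\|z\|^2+\varepsilon(\varrho-\ell^{-1})-\varepsilon^2B.$$
Using $1-\|a\|^2=(\ell\varrho)^{-2}$, differentiation gives
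$$\partial_sB=\tfrac{19}{40}\|a\|^2\Theta',\quad\|\nabla_zB\|\le C\|a\|,\quad|B|\le C(\varrho-\ell^{-1}),\quad|\langle y,\nabla B\rangle-B|\le\frac{C\|a\|^2}\ell.$$
The Hessians of $\varrho$ and $B$ are $O(\ell)$. Moreover, $(1+Y)Y'=1+s+O(\nu m)$, so
$$\nabla\phi_i-y=\big(1-\varepsilon^2\partial_sB+O(\nu m)\big)u_i+\varepsilon a-\varepsilon^2\nabla_zB.\tag{9}$$
The last two terms of $\phi_i$ sum to at least $\frac\varepsilon2(\varrho-\ell^{-1})\ge0$, and they vanish at $z=0$. These facts give all claims preceding (6), and the second claim in (8).

Since $\langle z,a\rangle\ge\varrho-\ell^{-1}$, expanding the squared gradient yields
$$\|\nabla\phi_i\|^2-2\phi_i\ge(1+Y)^2(Y'^2-1)+\varepsilon^2\|a\|^2\Big(\frac1{20}-C(\varepsilon+\ell^{-1})\Big).$$
As $\|a\|^2\ge\frac12\min(\ell^2\|z\|^2,1)$, this proves (6).

Because $N\ge3$, the mean of $\|z_i\|^2$ is at least $\|y\|^2/2$. Hence
$$\langle\bar a,y\rangle=\frac1N\sum_i\frac{\|z_i\|^2}{\varrho_i}\ge\frac{\|y\|^2}{2\sqrt{\|y\|^2+\ell^{-2}}}\ge\|y\|\sqrt{m/8}.\tag{10}$$
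We have $\varrho-\ell^{-1}\ge\|z\|^2/(2\varrho)$ and $(1+Y)^2\ge(1+s)^2-2\nu\|y\|m$. Averaging and using (10) proves the first claim in (8).

For (7), let $I=\{i:|s_i|>H\varrho_i\}$. We claim that
$$\|\bar a\|^2-\frac1N\sum_{i\in I}\|a_i\|^2\ge\frac m{10}.\tag{11}$$
If $I$ is empty, this follows from (10). Otherwise, say $1\in I$. Then $y=s_1(u_1+O(1/H))$ and $\ell^{-1}\le|s_1|/H$. For $i\ne1$, put $p_i=u_1+u_i/(N-1)$, whose squared norm is $1-(N-1)^{-2}\ge3/4$. We obtain $i\notin I$ and
$$a_i=\operatorname{sign}(s_1)\frac{p_i}{\|p_i\|}+O(1/H),\qquad\sum_{i\ne1}\frac{p_i}{\|p_i\|}=\sqrt{N(N-2)}\,u_1.$$
Since $a_1\perp u_1$, the left side of (11) is
$$\frac{N-2}N-\frac{N-1}{N^2}\|a_1\|^2+O(1/H)\ge\frac19-O(1/H).$$
This proves (11) for large $H$.

Finally, use (9), $\|a_i\|^2\le m$, and $\Theta'=1$ for $i\notin I$:
$$\operatorname{Var}(\nabla\phi_i)\le1+\varepsilon^2\Big(\frac m{20}+\frac1N\sum_{i\in I}\|a_i\|^2-\|\bar a\|^2\Big)+C\varepsilon^3m\le1-\nu m.\qquad∎$$

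To define the chain, fix three smooth functions with values in $[0,1]$:

- $\alpha$ is nondecreasing, vanishes on $(-\infty,2]$, and equals $1$ on $[3,\infty)$.
- $\gamma(t)$ is nonincreasing in $|t-4|$, equals $1-(t-4)^2/64$ for $|t-4|\le7$, and vanishes for $|t-4|\ge8$.
- $\zeta(0)=1$, and $\zeta$ vanishes on $[\frac12,\infty)$.

Given $M>0$ and an integer $k\ge1$, let $n=2T+k$, $\sigma_j=\sqrt{M/(k\ell)}\,e^{-j/k}$, and $t_j=\xi_j/\sigma_j$. With $t_0=3$, put
$$g_j=\ell\sigma_j^2\big(1-\alpha(t_{j-1})\gamma(t_j)\big),\qquad\psi=\sum_{j=1}^ng_j,\qquad P=\ell\sum_{j=1}^n\sigma_j^2(|t_j-4|-6)_+^2.$$
Write $D^2=\|\nabla\psi\|^2+\|\nabla P\|^2$. Both $\psi$ and $P$ are $C\ell$-smooth. Also $0\le\psi\le M/2$, $P$ is convex, $P(0)=0$, and $\|\nabla P\|^2=4\ell P$.

We will use the following *sign rule*: every $\partial_lg_j$ and $\partial_lP$ is zero or has the sign of $t_l-4$.

**Lemma 6 (Chain).** We have $D^2\ge2^{-11}(\ell/k)\psi$. If $|t_l|<1$ for all $l\ge2T$, then $\psi\ge Me^{-2-4T/k}$.

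*Proof.* For all $t$,
$$\gamma'(t)^2+4(|t-4|-6)_+^2\ge(1-\gamma(t))/16.$$
By the sign rule, $(\partial_l\psi)^2+(\partial_lP)^2\ge\ell g_l/16$ whenever $t_{l-1}\ge3$. This suffices if every $t_l\ge3$. Otherwise, let $j$ be the first index with $t_j<3$. Then $g_j\ge\ell\sigma_j^2/64$, so $\sum_{l\ge j}g_l\le2k\ell\sigma_j^2\le128kg_j$. Summing over $l\le j$ proves the first claim.

For the second claim, $g_l=\ell\sigma_l^2$ for the $k$ indices $l>2T$. ∎

A function has a *wall at $j$* if it does not vary with $\xi_j,\dots,\xi_n$ on the open set where $|t_l|<1$ for all $l\ge j$. The function $P$ has a wall at every index.

**Lemma 7 (Walls).** For $k$ above an absolute constant, there are $C\ell$-smooth functions $\psi_i$ with mean $\psi$ such that
$$|\psi_i-\psi|\le\psi/2,\qquad\|\nabla\psi_i-\nabla\psi\|^2\le C(\ell/k)\psi,\qquad\langle\nabla\psi_i,\nabla P\rangle\ge0.$$
Moreover, $\|\nabla\psi_i\|^2$ is $C\ell^2$-smooth, and $\psi_i$ has a wall at every $j\le2T$ with $j\equiv i\pmod 2$.

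*Proof.* For $j\le2T$, define
$$\chi_j=\ell\sigma_j^2\,\alpha(t_{j-1})\big(\gamma(t_j)-\gamma(0)\big)\,\zeta\Big((|t_j|-1)_+^4+\sum_{l=j+1}^{j+k}(t_l-1)_+^4\Big).$$
Let $\psi_i=\psi+\sum_jc_{ij}\chi_j$. Here $c_{ij}=1$ if $i\equiv j\pmod2$. The remaining coefficients for this $j$ have a common value in $[-2,0)$, chosen so that $\sum_ic_{ij}=0$.

Suppose $|t_l|<1$ for all $l\ge j$. Then $g_j+\chi_j=\ell\sigma_j^2(1-\alpha(t_{j-1})\gamma(0))$. Terms with larger index are constant, and terms with smaller index do not vary with $t_j,\dots,t_n$. This gives the walls. Also, $\partial_l\chi_j=0$ wherever $\partial_lP\ne0$, so the sign rule gives $\langle\nabla\psi_i,\nabla P\rangle\ge0$.

Call $j\le 2T$ *active* at a point if $t_{j-1}\ge2$ and $t_j,\dots,t_{j+k}<2$. If $j$ is inactive, $\chi_j$ vanishes near the point. Distinct active indices have disjoint variable ranges $[j-1,j+k]$. If $j$ is active, then $g_l=\ell\sigma_l^2$ near the point for $j<l\le\min(n,j+k+1)$. Therefore
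$$\psi\ge e^{-2}k\ell\sum_{j\text{ active}}\sigma_j^2.\tag{12}$$

The derivatives of $g_j$ and $\chi_j$ of order $r\le3$ have operator norm at most $C\ell\sigma_j^{2-r}$. Indeed, all scales involved are at least $\sigma_j/e$. Where the argument of $\zeta$ is at most $\frac12$, its gradient in $t$ is bounded, and its second and third derivatives are bounded diagonal tensors. With (12), this gives $|\psi_i-\psi|\le C\psi/k$ and the gradient bound.

At any point, discard the locally constant terms. Each remaining term shares variables with boundedly many others, whose indices differ from its own by at most one. Thus the Hessian of $\psi_i$ is $O(\ell)$. In the expansion of $\|\nabla\psi_i\|^2$, each inner product has Hessian $O(\ell^2)$, and each variable occurs in boundedly many products. This proves the remaining claim. ∎

**Lemma 8 (Combined risks).** There is an absolute constant $c_0>0$ with the following property. Consider either case below.

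- **Case A:** $N\ge3$, or $N=2$ and $b\le1$. Take $\ell\ge\ell_0$, $k=\lfloor2^{-15}\beta^2\ell\rfloor$, and $M=c_0\nu$.
- **Case B:** $N=2$ and $b>1$. Take $\ell\ge\ell_0$ with $k=\lfloor2^{-15}(b-1)\ell\rfloor\ge1$, and $M=c_0\min(1,b-1)$.

There are nonnegative $C\ell$-smooth functions $f_i(\xi,y)$, with mean $f$, such that
$$\|\nabla f_i\|^2\ge2f_i,\qquad\operatorname{Var}(\nabla f_i)\le1+b\|\nabla f\|^2,\qquad f\ge\tfrac12(1+\psi).\tag{13}$$
Each $f_i(0,\cdot)$ has a zero, $\|\nabla f_i(0,0)\|\le2$, and $f_i$ has a wall at every $j\le2T$ with $j\equiv i\pmod2$.

*Proof.* Let $\omega(y)\in[0,1]$ be a smooth radial cutoff that equals $1$ for $\|y\|\le\frac14$ and $0$ for $\|y\|\ge\frac12$. We choose a small absolute constant $\eta$, and then take $c_0$ to be a small multiple of $\eta^4$. The constants $C$ below do not depend on $\eta$ or $c_0$.

**Case A.** Here $\ell/k\le C$, so Lemmas 6 and 7 give
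$$\beta^2D^2\ge16\psi,\qquad\|\nabla\psi_i-\nabla\psi\|^2\le C\min(\psi,D^2).\tag{14}$$
For a large absolute constant $C_1$, put
$$S_i=\|\nabla\psi_i\|^2+\tfrac12\|\nabla P\|^2,\qquad q_i=C_1M\,\Theta\Big(\frac{S_i}{C_1M}\Big).$$
We claim that
$$\bar q+\tfrac b2D^2\ge\operatorname{Var}(\nabla\psi_i)+8\psi.\tag{15}$$
If every $S_i\le C_1M$, then $\bar q=\bar S\ge\operatorname{Var}(\nabla\psi_i)+D^2/2$, and (14) applies. Otherwise, every $q_i\ge C_1M/4$, because the numbers $\sqrt{S_i}$ differ by at most $C\sqrt M$. This also gives (15).

Let $y_0=\eta^2/\ell$ and $\theta_i(y)=\langle u_i,y\rangle\,\omega(y/(4y_0))$. Define
$$f_i=\phi_i(y)+\omega(y)\psi_i(\xi)+\theta_i(y)e_i(\xi)+P(\xi),\qquad e_i=2\psi_i-\tfrac{1-\eta}2q_i.\tag{16}$$
The term $\theta_ie_i$ lowers the $y$-slope of a client that already has a large $\xi$-gradient. The walls are inherited from $\psi_i$ and $P$.

The nonnegative functions $\psi_i$ and $S_i$ are $C\ell$-smooth and $C\ell^2$-smooth, respectively. Hence $\|\nabla\psi_i\|^2\le C\ell\psi$ and $\|\nabla q_i\|^2\le C\ell^2q_i$, and $q_i$ is $C\ell^2$-smooth. Also
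$$|e_i|\le C(\psi+q_i)\le CM,\qquad|\theta_i|\le2y_0,\qquad\|\nabla\theta_i\|\le C,\qquad\|\nabla^2\theta_i\|\le C/y_0.$$
It follows that $f_i$ is $C\ell$-smooth and
$$\|\theta_i\nabla e_i\|^2\le C\eta^4\min(S_i,\psi+q_i).\tag{17}$$
Since $\omega=1$ wherever $\theta_i\ne0$, and $\langle\nabla\psi_i,\nabla P\rangle\ge0$,
$$\|\nabla_\xi f_i\|^2\ge(1-C\eta^2)\big(\omega^2\|\nabla\psi_i\|^2+4\ell P\big)\ge2P.\tag{18}$$
We check the first two inequalities of (13) in three regions.

*Region $\|y\|\ge\frac12$.* Here $f_i=\phi_i+P$, so (6), (7) and (18) suffice.

*Region $y_0\le\|y\|\le\frac12$.* The quantities $f_i-\phi_i-P$, $\nabla_yf_i-\nabla\phi_i$ and $\operatorname{Var}(\nabla_\xi f_i)$ are $O(M)$, and $\nabla\phi_i$ is bounded. Since $m\ge\eta^4$, the slack in (6) and (7) absorbs these errors. Inequality (18) covers $P$.

*Region $\|y\|\le y_0$.* Here $\nabla_yf_i=\nabla\phi_i+e_iu_i$ and $\nabla\phi_i=u_i+O(\eta^2)$. By (6) and (18),
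$$\|\nabla_yf_i\|^2\ge2\phi_i+2e_i-C\eta^2(\psi+q_i),\qquad\|\nabla_\xi f_i\|^2\ge(1-C\eta^2)q_i+2P.$$
Therefore
$$\|\nabla f_i\|^2-2f_i\ge2\psi_i+\eta q_i-C\eta^2(\psi+q_i)\ge0.$$
Next, (7), (14) and (17) give
$$\operatorname{Var}(\nabla_yf_i)\le1+b'\|\nabla_yf\|^2+2\bar e+C\eta^2(\psi+\bar q),\tag{19}$$
$$\operatorname{Var}(\nabla_\xi f_i)\le\operatorname{Var}(\nabla\psi_i)+C\eta^2(\psi+\bar q).$$
Since $S_i\le CD^2$, the sign rule and (17) also give $\|\nabla_\xi f\|^2\ge D^2/2$. Using (15) and then (14), we obtain
$$\begin{aligned}\operatorname{Var}(\nabla f_i)-1-b\|\nabla f\|^2&\le5\psi+\operatorname{Var}(\nabla\psi_i)-(1-2\eta)\big(\bar q+\tfrac b2D^2\big)\\&\le(-3+C\eta)\psi\le0.\end{aligned}$$

For the value bound, note that $|\theta_ie_i|\le C\eta^2(\psi+P)$, because $q_i\le S_i\le C\ell(\psi+P)$. Thus (8) gives $f\ge\frac12(1+\psi)$ when $\|y\|\le\frac14$. Elsewhere, $f\ge\frac12+\frac1{32}\ge\frac12(1+\psi)$.

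The second part of (8) shows that $f_i\ge0$, and that zeros of $\phi_i$ are zeros of $f_i(0,\cdot)$. Finally, only terms with index $1$ vary near $\xi=0$, so
$$\|\nabla f_i(0,0)\|\le1+CM+C\sqrt{\ell M/k}\le2.\tag{20}$$

**Case B.** Take $\phi_i$ from Lemma 5 with its parameter $\ell$ equal to $1$, so that $\nu=1/8$. Use (16) with
$$y_0=\eta^2,\qquad q_i=0,\qquad\psi_i=2\sum_{j\not\equiv i\ (\mathrm{mod}\ 2)}g_j.$$
Then $f_i=\phi_i+(\omega+2\theta_i)\psi_i+P$ is $C\ell$-smooth and has the required walls. The weights $\omega+2\theta_i$ are nonnegative. The sign rule therefore gives $\|\nabla_\xi f_i\|^2\ge2P$ and $\langle\nabla_\xi f_1,\nabla_\xi f_2\rangle\ge0$. The latter means that $\operatorname{Var}(\nabla_\xi f_i)\le\|\nabla_\xi f\|^2$.

For $\|y\|\ge y_0$, the $y$-terms are handled by (6) and (7) as in Case A. For $\|y\|\le y_0$,
$$\|\nabla_yf_i\|^2\ge2\phi_i+(4-C\eta^2)\psi_i\ge2(f_i-P),$$
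and (19) becomes $\operatorname{Var}(\nabla_yf_i)\le1+\|\nabla_yf\|^2+5\psi$. The last term is covered by
$$(b-1)\|\nabla_\xi f\|^2\ge(b-1)D^2/2\ge8\psi,$$
which follows from the sign rule and Lemma 6. The remaining claims follow as in Case A. In particular, (20) holds because $\ell M/k\le Cc_0$. ∎

The next lemma prevents a protocol from learning anything through very large queries. Let $f_i$ be as in Lemma 8, and let $L_0=C\ell$ bound the smoothness of $f_i$ and $P$. Let $U\in\mathbb R^{d\times n}$ have orthonormal columns. Fix a smooth cutoff $\omega_0\in[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$, with $|\omega_0'|\le2$. For $Z>0$ and $x\in\mathbb R^d$, put $W(x)=10L_0(\|x\|-Z)_+^2$ and
$$\hat f_i(x,y)=\omega_0\Big(\frac{\|x\|}Z\Big)f_i(U^\top x,y)+\Big(1-\omega_0\Big(\frac{\|x\|}Z\Big)\Big)f_i(0,y)+W(x).$$
Let $\hat f$ be the mean of these functions.

**Lemma 9 (Embedding).** The functions $\hat f_i$ have minimum $0$. As $Z\to\infty$, uniformly in $d$ and $U$, they are $C\ell$-smooth and satisfy
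$$\|\nabla\hat f_i\|^2\ge(2-o(1))\hat f_i,\qquad\operatorname{Var}(\nabla\hat f_i)\le1+o(1)+b\|\nabla\hat f\|^2.$$

*Proof.* The first claim is immediate from Lemma 8. Write $f_i(\xi,y)=f_i(0,y)+P(\xi)+E_i(\xi,y)$. We have $\partial_l\psi_i=0$ for $|t_l|>12$, and $q_i$ is constant outside a bounded set. Hence $E_i$, $\nabla E_i$, $\langle\nabla_\xi E_i,\xi\rangle$ and $\operatorname{Var}(\nabla f_i)$ are bounded by some $A$ that does not depend on $Z$ or $d$. Together with $P\le L_0\|\xi\|^2/2$, the product rule gives the smoothness claim. For $\|x\|\le Z$, the inequalities are those of Lemma 8.

Suppose $Z\le\|x\|\le2Z$. We have $\langle\nabla P,\xi\rangle\ge0$. Also $E_i=0$ unless $\|y\|\le\frac12$, where $\|\nabla f_i\|^2\ge2f_i\ge c$. Thus the derivative of $f_i(U^\top x,y)$ in the direction $x/\|x\|$ is at least $-o(1)\min(1,\|\nabla f_i\|)$. Consequently,
$$\|\nabla\hat f_i\|^2\ge(1-o(1))\big(\|\nabla f_i\|^2+\|\nabla W\|^2\big),\qquad\|\nabla\hat f\|^2\ge\|\nabla f\|^2-o(1).$$
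The variance is unchanged and $\|\nabla W\|^2=40L_0W$, so both inequalities follow.

Suppose $\|x\|\ge2Z$. Then $\|\nabla W\|\ge20L_0Z$, while the other terms have radial derivative at least $-9L_0Z-O(A)$. For large $Z$, the radial derivative of $\hat f_i$ is therefore at least $\|\nabla W\|/2$, whose square is at least $10W$. Moreover,
$$\hat f_i\le f_i(0,y)+2W,\qquad\|\nabla_y\hat f_i\|^2\ge\big(\sqrt{2f_i(0,y)}-2A\big)_+^2\ge2(1-Z^{-1})f_i(0,y)-4A^2Z.$$
Since $W\ge10Z^2$, the PL inequality follows.

If $b>0$, the variance in this region is bounded and $\|\nabla\hat f\|\ge10Z$, which proves dissimilarity. If $b=0$, then up to a common vector and an error $O(A/Z)$, the gradient $\nabla\hat f_i$ is a convex combination of the gradients of $f_i(U^\top x,y)$ and $f_i(0,y)$. The weights do not depend on $i$, and both families have variance at most $1$. ∎

We now prove Theorem 2.

*The instance.* Fix $\lambda_0\in\Lambda$ and a small $\delta>0$. With $w=(x,y)$, define
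$$F_i(w,\lambda)=(1-\delta)\,\hat f_i\big((1-\delta)^{-3/4}w\big)-\tfrac\rho2(\lambda-\lambda_0)^2.$$
This rescaling multiplies the PL constant by $(1-\delta)^{-1/2}>1$ and the gradients by $(1-\delta)^{1/4}<1$. For large $Z$ and $\ell\le cK$, Assumptions 1–3 therefore hold. We have $F_i^*=0$. In the rescaled coordinates, which we use from now on, $\mathcal E=(1-\delta)\hat f-\frac12$.

*Hiding the chain.* Fix a protocol, and draw the orthonormal columns $v_1,\dots,v_n$ of $U$ uniformly at random. Consider an idealized run. In round $t$, client $i$ has a wall at the index $j\in\{2t-1,2t\}$ of its own parity. Answer its queries with $v_j,\dots,v_n$ replaced by zero.

In this run, those queries depend only on the random seed and on $v_1,\dots,v_{j-1}$. Given these, each $v_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. A uniform unit vector $v\in\mathbb R^p$ satisfies $\Pr(|\langle v,x\rangle|\ge s)\le2e^{-ps^2/(2\|x\|^2)}$ for fixed $x$ [17]. Hence a query with $\|x\|\le3Z$ satisfies
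$$\Pr\big(|\langle v_l,x\rangle|\ge\sigma_l\big)\le2\exp\Big(-\frac{(d-n)\sigma_n^2}{18Z^2}\Big).$$
The same bound holds for the output and all $l\ge2T$. For large $d$, with probability at least $\frac12$, none of these at most $(NTQ+1)n$ events occurs.

In that case every idealized answer is the true answer. For $\|x\|\le3Z$ this follows from the wall, and for $\|x\|>3Z$ the risk does not depend on $U$. The true and idealized runs thus coincide.

At the output, $\hat f$ is at least a convex combination of $f(U^\top x,y)$ and $f(0,y)$, and the first has weight zero if $\|x\|>3Z$. Lemma 6 and (13) give
$$\hat f\ge\tfrac12+\tfrac12Me^{-2-4T/k}.$$
Choosing $\delta$ small and averaging over $U$ yields
$$\operatorname{Err}(T)\ge cMe^{-4T/k}.\tag{21}$$

*Choice of parameters.*

- For (a), use Case A with $\ell=cK$. Then $M\ge c$ and $k\ge c\beta^2K$.
- For (b), use Case A with $\ell=\min(\ell_0T,cK)$. Then $M\ge cb/T^2$ and $T/k\le C(1+T/K)$.
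- For (c), use Case B with $\ell=cK$. Then $M\ge c\min(1,\beta^2-2)$ and $k\ge c(\beta^2-2)K$.

For large $K_0$, these choices meet the conditions of Lemma 8. Substituting them into (21) and restoring the unit $\kappa^2/\mu$ completes the proof. ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[2] G. W. M. Dunda and S. Song, "Fairness-aware federated minimax optimization with convergence guarantee," arXiv:2307.04417.

[3] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," ECML PKDD, 2016.

[4] P. Yue, C. Fang, and Z. Lin, "On the lower bound of minimizing Polyak–Łojasiewicz functions," COLT, 2023.

[5] S. Masiha, N. Kiyavash, and P. Thiran, "Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions," arXiv:2606.28278.

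[6] J. Yang, N. Kiyavash, and N. He, "Global convergence and variance-reduced optimization for a class of nonconvex-nonconcave minimax problems," arXiv:2002.09621.

[7] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, 2020.

[8] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, 2023.

[9] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

[10] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," NeurIPS, 2018.

[11] Y. Bai, Y. Liu, and L. Luo, "On the complexity of finite-sum smooth optimization under the Polyak–Łojasiewicz condition," arXiv:2402.02569.

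[12] C. Hou, K. K. Thekumparampil, G. Fanti, and S. Oh, "FedChain: Chained algorithms for near-optimal communication cost in federated learning," ICLR, 2022.

[13] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang, "What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity," arXiv:2607.14731.

[14] Y. Li and X. Lyu, "Convergence analysis of sequential federated learning on heterogeneous data," NeurIPS, 2023.

[15] D. Young, "Iterative methods for solving partial difference equations of elliptic type," *Transactions of the AMS*, 1954.

[16] K. A. Sankararaman, S. De, Z. Xu, W. R. Huang, and T. Goldstein, "The impact of neural network overparameterization on gradient confusion and stochastic gradient descent," ICML, 2020.

[17] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, 1997.
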